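# When the hierarchy helps to locate narrow active regions in a partially functional interaction model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a partially functional interaction model, a curve acts on the response through a main effect and through interactions with scalar covariates. The "main effect, interaction" hierarchy confines each interaction to the region where the main effect is nonzero. We determine how much this helps in locating the nonzero regions when they consist of at most $s$ bands of width at most $w$, with arbitrary shapes and non-cancelling effects. Both $s$ and the number of scalar covariates are fixed.

The minimax Hausdorff rate is obtained for every $w$. It is exact up to a logarithmic factor for sub-Gaussian designs with a Matérn-type covariance of non-integer smoothness $\alpha$, and up to constants for nondegenerate, infinitely smooth designs. It is attained by a constrained quantile estimator, which is given $s$, $w$ and bounds on the effects, and needs no error moments.

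Suppose that the effects have fixed size, that $w$ is a negative power of $n$, and that any $r$ bands have uniformly linearly independent effect vectors. Then the hierarchy gains a power of $n$ if and only if $r\ge2$, $\alpha>2s-r$, and the rate without it is slower than $w$. For sufficiently narrow bands, it improves the rate from $n^{-1/(2\min(\alpha,2s-1))}$ to $n^{-1/(2\min(\alpha,2s-r))}$. We also find the rate for the main-effect region when, on each band, the main effect has one sign and the interactions are proportional to it.

## 1. Introduction

When a scalar response is regressed on a curve, the scientific question is often which parts of the curve matter. Locally sparse estimators address it by setting the coefficient function to zero on whole subregions [2–5]. They have also been developed for quantile regression [1, 6].

Liang, Zhang and Ma [1] added interactions between the curve and scalar covariates. They required each interaction to vanish wherever the main effect does, and their simulations suggest that this hierarchy improves selection. Their theorem does not quantify a benefit, and its design condition leaves out the ill-posedness of functional regression (Section 2.4). In finite-dimensional models, the hierarchy changes minimax prediction rates only through logarithmic factors [7]. It has therefore been unclear whether it makes the active regions any easier to find.

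We settle this question for coefficient functions made of a few narrow bands, as in the second and third simulation scenarios of [1]. Bands of zero width are points of impact, which have been studied for rough curves and fixed locations [8, 9]. With smooth curves, neighbouring bands mask one another, as in super-resolution [10].

For $s$ point sources and band-limited measurements with noise level $\delta$, the resolution is $\delta^{1/(2s-1)}$ from one snapshot [11, 12]. It is $\delta^{1/s}$ from several snapshots whose amplitude matrix has full rank [13]; see also [14]. For rank $r$, the count $2s-r$ appears in the noiseless identifiability condition of [15]. The link with regression is that, under the hierarchy, each interaction is another snapshot of the same bands. From this literature, and from the method of moments for mixtures [16], we borrow polynomial test functions and moment-matched alternatives.

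This article makes three contributions, for a fixed number of non-cancelling bands and under the conditions of Section 2.4. First, Theorem 1 gives the minimax rate with and without the hierarchy, up to a logarithm when the smoothness is finite. It covers all widths, unknown shapes and intermediate ranks. Second, Theorem 2 states exactly when the hierarchy improves the exponent, for effects of fixed size. Third, Theorem 3 gives the rate for the main-effect region when interactions only rescale the main effect on each band. For smooth curves and full rank, the exponent of the sample size needed to reach accuracy $w$ then falls from exponential to linear in $s$.

Section 2 presents the model, the estimator and the results. Section 3 works out examples, and Section 4 discusses limitations. All proofs are in the Appendix.

## 2. Methods

### 2.1 Data and model settings

We observe $n\ge3$ independent copies $(X_i,z_i,y_i)$, where $X_i$ is a continuous curve on $[0,1]$ and $z_i\in\mathbb R^q$. Put $z_{i0}=1$, $\beta=(\beta_0,\dots,\beta_q)^\top$ and $\theta=(\gamma,\beta)$. The model of [1], with an intercept, is

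$$
y_i=h_i(\theta^*)+\varepsilon_i,\qquad 
h_i(\theta)=\sum_{k=0}^q z_{ik}\Big\{\gamma_k+\int_0^1X_i(t)\beta_k(t)\,dt\Big\},
\tag{1}
$$

with $\Pr(\varepsilon_i\le0\mid X_i,z_i)=\tau\in(0,1)$.

Fix $s\ge2$, $q\ge1$ and $c_0\in(0,1)$, and assume $|\gamma^*|\le1/c_0$. The width $w\in(0,1]$ and the effect size $a\in[n^{-1/2},1]$ may depend on $n$.

The hierarchical class $\mathcal H_1$ consists of those $\beta$ for which there are at most $s$ closed intervals $I_j$, called *bands*, with disjoint interiors and lengths at most $w$, such that:

**(a)** every $\beta_k$ vanishes outside the bands, and $\int|\beta_k|\le a$;

**(b)** if $U$ is a union of consecutive bands with diameter at most $c_0$, then $|\int_U\beta_0|\ge c_0a$, and for each $k\ge1$ either $\beta_k=0$ on $U$ or $|\int_U\beta_k|\ge c_0a$.

An interaction can thus occupy only bands that carry a main effect. Some condition like (b) is needed, because adjacent bands of opposite sign can have an arbitrarily small influence on the response.

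The *effect vector* of band $j$ is $e_j=a^{-1}\int_{I_j}\beta\in\mathbb R^{q+1}$. Call vectors $b_i$ *$c$-independent* if $|\sum x_ib_i|\ge c\max|x_i|$ for all real $x_i$. For $2\le r\le\min(s,q+1)$, we consider three further classes.

- $\mathcal H_r$ is the subclass of $\mathcal H_1$ in which any $r$ or fewer effect vectors are $c_0$-independent.
- $\mathcal N\supset\mathcal H_1$ is the class without hierarchy. Each $\beta_k$ has its own system of at most $s$ bands, and satisfies on it what (a) and (b) require of $\beta_0$.
- $\mathcal P_r$ is the subclass of $\mathcal H_1$ in which, on each band, $\beta_0$ has one sign and every $\beta_k$ is a constant multiple of $\beta_0$, and in which *some* $r$ effect vectors are $c_0$-independent. This is a functional form of the multiplicative parametrization of [17].

Let $S_k(\beta)$ be the closed support of $\beta_k$. The loss is

$$
d(\hat\beta,\beta)=\max_{0\le k\le q}d_H\{S_k(\hat\beta),S_k(\beta)\},
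$$

where $d_H$ is the Hausdorff distance, set to $1$ if exactly one of the sets is empty.

### 2.2 Estimation

With $\rho_\tau(u)=u\{\tau-I(u<0)\}$, let

$$
Q_n(\theta)=\frac1n\sum_{i=1}^n\rho_\tau\{y_i-h_i(\theta)\}.
$$

The *estimator over a class* minimizes $Q_n$ to within $1/n$, subject to $\beta$ lying in that class and $|\gamma|\le1/c_0$. Choosing it from a countable $L^1$-dense subset makes it measurable.

The estimator over $\mathcal H_1$ uses $s$, $w$, $a$ and $c_0$. It does not use $r$, the smoothness of the curves, or the error distribution.

### 2.3 Computation

For $\mathcal H_1$, restrict $\beta$ to step functions on $M_n$ equal cells, with band endpoints on the grid, and replace $w$ by $\min\{1,s(w+2/M_n)\}$. Once the endpoints and the zero and sign patterns in (b) are fixed, the problem is a linear program. For fixed $s$ and $q$ there are $O(M_n^{2s})$ such programs.

Appendix V shows that this version has the same rate when $M_n\ge n^{1/(1\wedge\alpha)}$, with $\alpha$ defined below. The rate is therefore attainable in polynomial time, although enumeration is practical only for small $s$.

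### 2.4 Theoretical properties

For a Sobolev space $\mathbb W$ on $[0,1]$, write

$$
\|\beta_k\|_*=\sup\Big\{\int f\beta_k:\|f\|_{\mathbb W}\le1\Big\},\qquad 
\|\beta\|_*^2=\sum_k\|\beta_k\|_*^2,\qquad \|\theta\|_*^2=|\gamma|^2+\|\beta\|_*^2 .
$$

Put $L^*=3\cdot2^{s-2}$. We assume Condition 1 together with **one** of Conditions 2 and 3.

**Condition 1.** For some $c>0$, the conditional distribution of $\varepsilon_i$ has a density of at least $c$ on $[-c,c]$.

**Condition 2 (finite smoothness).** For a non-integer $\alpha>0$ and $\mathbb W=H^{\alpha+1/2}$, every $\theta$ satisfies $\|h_1(\theta)\|_{L^2}\ge c\|\theta\|_*$ and $\|h_1(\theta)\|_{\psi_2}\le C\|\theta\|_*$. Here $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm.

**Condition 3 (infinite smoothness).** The curves are infinitely differentiable, and $E\{(1+|z_1|^2)(1+\|X_1\|_{H^j}^2)\}<\infty$ for every $j$. No nontrivial finite linear combination of the variables $z_{1k}$ and $z_{1k}X_1^{(j)}(t)$ vanishes almost surely. In this case we set $\alpha=\infty$ and $\mathbb W=H^{2sL^*+1}$.

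Condition 1 allows heteroscedastic errors with no moments. For the other two, suppose that $z_1$ is bounded and $\mathrm{Cov}(z_1\mid X_1)\succeq cI$. Condition 2 then holds for a centred Gaussian Matérn process with smoothness $\alpha$. Condition 3 holds for a Gaussian process with squared-exponential covariance.

These conditions replace the assumption in [1] that all eigenvalues of the spline Gram matrix have order $M_n^{-1}$. For the bounded covariates considered there, that assumption fails once $M_n\to\infty$. Indeed, B-splines satisfy $\sum_j(\int XB_j)^2\le CM_n^{-1}\int X^2$, so the entire trace is $O(M_n^{-1})$.

The rate is a maximum of finitely many monomials. A *pattern* is a sequence of integers $(l_0,\dots,l_F)$, with $0\le F\le s-1$ and partial sums $L_j$, such that

$$
l_0=m_F:=2(s-F)-\min(r,s-F),\qquad 1\le l_j\le L_{j-1}\quad(j\ge1).
$$

Set $L_{-1}=0$, $\pi_0=1$ and

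$$
\pi_j=\max\Big\{\pi_{j-1},\ \frac{\sum_{i<j}l_i\pi_i}{L_{j-1}+1-l_j}\Big\},\qquad 
\lambda_j=(L_j\wedge\alpha)-(L_{j-1}\wedge\alpha).
\tag{2}
$$

With $\Lambda=\sum_j\lambda_j=L_F\wedge\alpha$ and $\Pi=\sum_j\lambda_j\pi_j\ge\Lambda$, define

$$
R_r(\delta,w)=\max\Big\{w,\ \max_{\text{patterns}}\delta^{1/\Pi}w^{1-\Lambda/\Pi}\Big\}.
\tag{3}
$$

A pattern describes one way to hide a displacement. A cluster of $s-F$ bands moves while preserving $l_0$ moments. The other $F$ bands stay in place, and the $j$th of them changes shape to cancel $l_j$ further moments. We always have $L_F\le m_F2^F\le L^*$.

Let $\delta_n=1/(a\sqrt n)$. Let $\ell_n=\sqrt{\log n}$ under Condition 2, and $\ell_n=1$ under Condition 3.

**Theorem 1.** *Assume Condition 1 and either Condition 2 or Condition 3. Let $1\le r\le\min(s,q+1)$.*

*(1) The estimator over $\mathcal H_1$ satisfies $d(\hat\beta,\beta^*)=O_p\{R_r(\ell_n\delta_n,w)\}$, uniformly over $\beta^*\in\mathcal H_r$, $a$ and $w$. The estimator over $\mathcal N$ satisfies the same bound with $R_1$, uniformly over $\mathcal N$.*

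*(2) Let the errors be normal with unit variance and independent of the covariates. Let $c_0$ be below a constant depending only on $s$ and $q$. There is $c>0$, free of $n$, $a$ and $w$, such that all estimators $\hat S_0$ satisfy*

$$
\sup_{\beta^*\in\mathcal H_r}\Pr\big[d_H\{\hat S_0,S_0(\beta^*)\}\ge cR_r(\delta_n,w)\big]\ge1/3 .
$$

*The same holds over $\mathcal N$ with $R_1$, even if $\beta_1^*,\dots,\beta_q^*$ are fixed and known.*

The lower bound over $\mathcal H_r$ uses nonnegative, infinitely differentiable functions with $S_k\subset S_0$. The upper bound also holds for the estimator over any subclass containing $\beta^*$. Imposing the pointwise hierarchy of [1] therefore leaves the rate unchanged.

By Theorem 1, the value of the hierarchy is the gap between $R_r$ and $R_1$.

**Theorem 2.** *Let $a=1$ and $w=n^{-\vartheta}$ with $\vartheta>0$, and write $R_r(n^{-1/2},w)=n^{-\xi_r}$.*

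*(1) We have $\xi_r>\xi_1$ if and only if*

$$
r\ge2,\qquad \alpha>2s-r,\qquad \vartheta>\frac1{2\min(\alpha,L^*)} .
$$

*Otherwise $\xi_r=\xi_1$.*

*(2) If $\vartheta\ge\max\{1/4,1/(2\alpha)\}$, then $\xi_r=1/\{2\min(\alpha,2s-r)\}$.*

*(3) We have $\xi_r=\vartheta$ if and only if $\vartheta\le1/\{2\min(\alpha,L_r^*)\}$, where $L_1^*=L^*$ and $L_r^*=2^{s-1}$ for $r\ge2$.*

Part (3) shows that, with arbitrary shapes, increasing $r$ beyond $2$ does not reduce the sample size needed for accuracy $w$. Proportional interactions behave differently. Let $R_r^\circ$ be (3) restricted to patterns with $F\le s-r$.

**Theorem 3.** *Let $2\le r\le\min(s,q+1)$. Under their respective assumptions, both parts of Theorem 1 hold for the class $\mathcal P_r$, the estimator over $\mathcal P_r$ and the loss $d_H(\hat S_0,S_0)$, with rate $R_r^\circ$. Moreover, $R_r^\circ(\delta,w)=w$ if and only if*

$$
\delta\le w^{\min(\alpha,\ r2^{s-r})}.
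$$

*For $r=s$, the rate is $R_s^\circ(\delta,w)=\max\{w,\delta^{1/\min(\alpha,s)}\}$.*

## 3. Examples

Scenario II of [1] has three bands with linearly independent effect vectors, so that $s=r=3$. Table 1 evaluates (3) for three bands.

**Table 1.** Minimax exponents for $s=3$, $a=1$ and $w=n^{-\vartheta}$. Each exponent is the minimum of $\vartheta$ and the entries shown. Larger is better.

| Class | $\alpha=5/2$ | $\alpha=7/2$ | $\alpha=\infty$ |
|---|---|---|---|
| $\mathcal N$, $\mathcal H_1$ | $1/5$ | $1/7$ | $1/10,\ (1+12\vartheta)/24$ |
| $\mathcal H_2$ | $1/5$ | $1/7$ | $1/8$ |
| $\mathcal H_3$ | $1/5$ | $1/6,\ (1+3\vartheta)/10$ | $1/6,\ (1+4\vartheta)/12$ |
| $\mathcal P_3$ (main-effect region) | $1/5$ | $1/6$ | $1/6$ |

For rough curves, the hierarchy does not change the exponent. For an Ornstein–Uhlenbeck curve, $\alpha=1/2$ and (3) equals $\max(w,1/n)$, in agreement with the point-impact rate in [8].

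For infinitely smooth curves, one interaction suffices for a polynomial gain on narrow bands, provided its ratios to the main effect are separated across bands. With very narrow bands and two interactions of full rank, accuracy $\Delta$ requires order $\Delta^{-6}$ observations. Without the hierarchy it requires order $\Delta^{-10}$.

## 4. Discussion

The hierarchy improves the localization of narrow bands by a power of $n$ when the bands respond differently to the scalar covariates and the curve is smooth enough for them to mask one another.

The result has several limits. The rates are worst-case and are driven by bands that lie close together. They give no information when $w$ is fixed, since part of a band may carry an arbitrarily weak effect. Under Condition 2 a logarithmic gap remains, and integer $\alpha$ is not covered. We have not treated adaptation to $s$ and $w$, or shown that the sparse group penalty of [1] attains these rates.

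## Appendix

Constants $c$ and $C$ may depend on $s$, $q$, $c_0$, the constants in the conditions and the covariate distribution. They never depend on $n$, $a$ or $w$. We write $f[x_0,\dots,x_j]$ for a divided difference, and use the embedding $H^{\alpha+1/2}\subset C^\alpha$ for non-integer $\alpha$.

### I. Lemma 1 and its proof

**Lemma 1.** *Let $q\ge0$ and $a=1$. If $\beta\in\mathcal H_r$, $\beta'\in\mathcal H_1$ and $\|\beta-\beta'\|_*\le\delta$, then $d(\beta,\beta')\le CR_r(\delta,w)$.*

Only one of the two functions needs the independence property. This is why the estimator does not use $r$.

*Proof.* Put $\mu=\beta-\beta'$ and $M=2(q+1)$, so that $\int|\mu|\le M$. We use the following exchange property.

**(E)** There is $c_1\in(0,c_0]$ with this property. Given a $c_0$-independent family of vectors with norms at most $M$, and $b_0$ with $c_0\le|b_0|\le M$, adding $b_0$ and removing at most one old vector gives a $c_1$-independent family.

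This is trivial for an empty family. Otherwise, Steinitz exchange gives a linearly independent replacement. The best independence constant among the replacements is a positive continuous function on a compact set, which proves (E).

Set $\kappa=c_1/(4M)$ and $\eta=3^{-L^*}\kappa^2$. Suppose that a polynomial $g$ has degree at most $L^*$, and that its roots are at distance at least $u/\eta$ from $x$. Multiplying out its factors gives

$$
|g(t)-g(x)|\le\kappa|g(x)|\qquad\text{for }|t-x|\le u.
\tag{A.1}
$$

*Step 1: grouping the bands.* Write $d=d(\beta,\beta')\le1$. We may assume $d>C_1w$ for a large constant $C_1$. In particular $w\le c_0$, so by (b) every effect vector has norm at least $c_0$.

For some $k$, there is a point $t_0$ in one of $S_k(\beta)$, $S_k(\beta')$ such that the other support misses $(t_0-d,t_0+d)$. Consider the $2s+1$ sets

$$
\{t:\eta^{i+1}d<|t-t_0|<\eta^id\},\qquad i=0,2,\dots,4s.
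$$

Each of the at most $2s$ bands of $\beta$ and $\beta'$ meets at most one of them. Hence there is $\Delta\in[\eta^{4s}d,d]$ such that every band is either *inner*, lying within $\eta\Delta$ of $t_0$, or *outer*, lying at distance at least $\Delta$. Let $b_0$ be the integral of $\mu$ over the inner bands. By (b), its $k$th coordinate has absolute value at least $c_0$.

Start with each outer band as a separate group, and with $v=w$. While two groups are at distance less than $v/\eta$, merge them and replace $v$ by $3v/\eta$. At the end, the groups have diameters at most $v$ and mutual distances at least $v/\eta$, and $w\le v\le(3/\eta)^{2s}w$. For large $C_1$ we have $v\le\eta\Delta/2$, so each group is also at distance at least $v/\eta$ from the inner bands.

In each group $G$ choose a point $x_G$, and put $b_G=\int_G\mu$. Call $G$ *mixed* if it contains bands of both functions, and *pure* otherwise. A pure group consists of consecutive bands of one function, so $|b_G|\ge c_0$. There is an inner band, so the number $F$ of mixed groups is at most $s-1$.

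*Step 2: using the interactions.* Let $p$ and $p'$ be the numbers of bands of $\beta$ and $\beta'$ in pure groups. List the pure groups of $\beta$, and take the longest initial segment containing at most $r$ bands. This omits at most $(p-r)_+$ groups, and the retained vectors $b_G$ are $c_0$-independent.

By (E), after removing at most one more group, these vectors together with $b_0$ are $c_1$-independent. Call the retained groups *free* and all other pure groups *rooted*. There are at most $p'+(p-r)_++1$ rooted groups. We claim that there are at most

$$
m_F=(s-F)+(s-F-r)_+ .
$$

- If some inner band belongs to $\beta'$, this follows from $p'\le s-F-1$ and $p\le s-F$.
- If all inner bands belong to $\beta$ and $s-F>r$, it follows from $p\le s-F-1$ and $p'\le s-F$.
- In the remaining case, $\beta$ has at most $r$ inner and pure bands in total. All its pure groups can then be kept free, leaving at most $p'\le s-F$ rooted groups.

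*Step 3: a test polynomial.* Number the mixed groups $G_1,\dots,G_F$ so that $D_j=|x_{G_j}-t_0|$ is nondecreasing. Put $D_0=\Delta$, $l_0=m_F$ and $E_j=\prod_{i\le j}D_i^{l_i}$. Recursively, let $l_j$ be the least positive integer with

$$
D_j^{L_{j-1}}(v/D_j)^{l_j}\le\eta E_{j-1}.
\tag{A.2}
$$

The value $L_{j-1}$ qualifies because $v\le\eta\Delta$. Thus $(l_0,\dots,l_F)$ is a pattern.

Inequality (A.2) fails with $l_j-1$ in place of $l_j$. When $l_j=1$, this is because $E_{j-1}\le D_j^{L_{j-1}}$. Consequently,

$$
(D_j/v)^{L_{j-1}+1-l_j}>\eta\prod_{i<j}(D_i/v)^{l_i}.
$$

Since also $D_j\ge D_{j-1}$, induction using (2) gives $D_j/v\ge c(\Delta/v)^{\pi_j}$. Hence

$$
E:=\prod_jD_j^{\lambda_j}\ge c\,v^\Lambda(\Delta/v)^\Pi .
\tag{A.3}
$$

Define

$$
f(t)=\prod_{G\text{ rooted}}(t-x_G)\prod_{j=1}^F(t-x_{G_j})^{l_j}.
$$

For $t\in G_j$ we have $|t-t_0|\le2D_j$. A root at distance at least $D_i$ from $t_0$ therefore contributes a factor of at most $3\max(1,D_j/D_i)$ to $|f(t)/f(t_0)|$. Each root at $x_{G_j}$ contributes at most $v/D_j$. By (A.2),

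$$
|f(t)|\le3^{L^*}\eta|f(t_0)|\le\kappa|f(t_0)|\qquad\text{on every mixed group.}
\tag{A.4}
$$

*Step 4: a cutoff.* If $L_F<\alpha$, put $T_0=1$. Otherwise put $T_0=D_j$, where $L_{j-1}<\alpha<L_j$. In both cases,

$$
T_0^{-\Lambda}\prod_j\max(1,T_0/D_j)^{l_j}=1/E .
$$

For one of the values $T=4^iT_0$, $0\le i\le2s$, no group meets $\{T<|t-t_0|<2T\}$. Fix a smooth function $\chi_0$ with values in $[0,1]$, equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$. Put $\chi(t)=\chi_0\{(t-t_0)/T\}$. Then $\chi=1$ on the inner bands, and $\chi$ is identically $0$ or $1$ on each group.

By scaling and equivalence of norms on polynomials of bounded degree,

$$
\|g\chi\|_{\mathbb W}\le CT_0^{-\Lambda}\sup_{|t-t_0|\le2T}|g(t)|.
$$

On this interval, $|f(t)|\le|f(t_0)|\prod_j(1+2T/D_j)^{l_j}$. The same bound holds for $f_G(t)=f(t)/(t-x_G)$ when $G$ is rooted, and $|f_G(t_0)|\le|f(t_0)|/v$. Therefore

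$$
\|f\chi\|_{\mathbb W}\le C|f(t_0)|/E,\qquad \|f_G\chi\|_{\mathbb W}\le C|f(t_0)|/(vE).
\tag{A.5}
$$

*Step 5: one of these functions detects $\mu$.* Discard the groups on which $\chi=0$. Let $H\ge|f(t_0)|$ be the maximum of $|f|$ over the remaining bands.

Suppose first that $|f|\le\kappa H$ on every rooted group. By (A.4), the maximum is attained on an inner band or a free group. By (A.1), either $|f(t_0)|\ge H/2$ or $|f(x_G)|\ge H/2$ for a free group $G$. Step 2 now gives

$$
\Big|\int f\chi\mu\Big|\ge\Big|f(t_0)b_0+\sum_{G\text{ free}}f(x_G)b_G\Big|-M\kappa H\ge c_1H/4 .
$$

Suppose instead that $|f|>\kappa H$ somewhere on a rooted group $G$. Then $|f_G|>\kappa H/v$ at that point, and (A.1) gives $|f_G(x_G)|\ge\kappa H/(2v)$. On all other remaining bands, $|f_G|\le\eta H/v\le\kappa|f_G(x_G)|$. Hence

$$
\Big|\int f_G\chi\mu\Big|\ge(c_0-M\kappa)|f_G(x_G)|\ge cH/v .
$$

In either case, (A.5) yields $\delta\ge cE$. By (A.3), $\Delta\le C\delta^{1/\Pi}v^{1-\Lambda/\Pi}$. Since $d\le C\Delta$ and $v\le Cw$, the lemma follows. $\square$

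### II. Proof of Theorem 1

Let $\Theta$ contain every $\theta$ such that $|\gamma|\le1/c_0$ and each $\beta_k$ is supported on at most $s$ intervals of length at most $w$, with $\int|\beta_k|\le a$. Put $A=\alpha$ under Condition 2 and $A=L^*$ under Condition 3. Let $\zeta_n=\ell_nn^{-1/2}+aw^A$.

**Lemma 2.** *Let $\theta^*\in\Theta$ and $B\ge1$. With probability at least $1-C/B$, every $\theta\in\Theta$ with $Q_n(\theta)\le Q_n(\theta^*)+B/n$ satisfies $\|\theta-\theta^*\|_*\le B\zeta_n$.*

*Proof.* Let $\mathcal E(\theta)$ be the mean of $Q_n(\theta)-Q_n(\theta^*)$, and let $Z(\theta)$ be its centred version. We show that, on $\Theta$,

$$
\mathcal E(\theta)\ge c\|\theta-\theta^*\|_*^2-C\zeta_n^2,\qquad 
E\sup_{\|\theta-\theta^*\|_*\le u}|Z(\theta)|\le Cu\zeta_n\quad(u\ge\zeta_n).
\tag{A.6}
$$

These bounds imply the lemma. For large $B$, a violation with $2^jB\zeta_n<\|\theta-\theta^*\|_*\le2^{j+1}B\zeta_n$ forces $|Z(\theta)|\ge c4^jB^2\zeta_n^2$. By Markov's inequality this has probability at most $C2^{-j}/B$, and we sum over $j\ge0$.

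Let $\mathsf F$ be the conditional distribution function of the error. The conditional excess loss at a shift $h$ is $\int_0^h\{\mathsf F(x)-\tau\}dx$. Condition 1 therefore gives

$$
\mathcal E(\theta)\ge cE\min\{h_1(\theta-\theta^*)^2,1\}.
\tag{A.7}
$$

Let $W(\theta)=n^{-1/2}\sum_i\omega_ih_i(\theta)$, with independent random signs $\omega_i$. Since $\rho_\tau$ is 1-Lipschitz, symmetrization and the contraction inequality [18, Theorem 4.12] give

$$
E\sup|Z(\theta)|\le4n^{-1/2}E\sup|W(\theta-\theta^*)|.
\tag{A.8}
$$

Write $\mu=\beta-\beta^*$.

*Under Condition 2.* The Paley–Zygmund inequality gives $\Pr\{|h_1(\theta)|\ge c\|\theta\|_*\}\ge c$. As $\Theta$ is bounded, (A.7) proves the first bound in (A.6).

The process $W$ is linear and sub-Gaussian with respect to $\|\cdot\|_*$. It extends by continuity to evaluations of derivatives of order less than $\alpha$. Put $v=\max(w,n^{-1/(2\alpha)})$, so that $av^\alpha\le\zeta_n$. Expand $f(t)$ to degree $\lfloor\alpha\rfloor$ about the grid point $v\lfloor t/v\rfloor$. The Taylor remainder is a functional $\mathsf r_t$ with $\|\mathsf r_t\|_*\le Cv^\alpha$.

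Integrating against each $\mu_k$ writes $\theta-\theta^*=\theta_1+\theta_2$, where $\theta_2$ collects the remainders. Then $\|\theta_1\|_*\le Cu$, and $\theta_1$ lies in one of at most $n^C$ subspaces of bounded dimension. Taking $1/2$-nets of their unit spheres gives $E\sup|W(\theta_1)|\le Cu\sqrt{\log n}$.

On each grid cell, $t\mapsto\mathsf r_t$ is Hölder continuous of order $1\wedge\alpha$. The covering number of $\{\mathsf r_t\}$ at radius $x\le Cv^\alpha$ thus satisfies $N(x)\le Cv^{-1}x^{-1/(1\wedge\alpha)}$. Dudley's bound [19, Corollary 2.2.8] gives

$$
E\sup|W(\theta_2)|\le Ca\int_0^{Cv^\alpha}\sqrt{1+\log N(x)}\,dx\le Cav^\alpha\sqrt{\log n}.
$$

Together with (A.8), this proves the second bound.

*Under Condition 3.* The vector $(z_{ik},z_{ik}X_i)_k$ has a finite second moment in a product of Hilbert spaces. Hence $E\sup|W(\theta-\theta^*)|\le Cu$, which gives the second bound in (A.6).

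For the first, put $N=2sL^*$. For each $k$, form nodes $x_{k1},\dots,x_{kN}$ by repeating $L^*$ times one point from each of $2s$ intervals of length at most $w$ that cover the support of $\mu_k$. On that support, Newton interpolation at these nodes has error at most $\|f^{(N)}\|_\infty w^{L^*}$. Let $\mathbf u$ collect

$$
u_{k0}=\gamma_k-\gamma_k^*,\qquad u_{ki}=\int\mu_k(t)\prod_{j<i}(t-x_{kj})\,dt\quad(1\le i\le N).
$$

Then $|\mathbf u|\le C$ and $\|\theta-\theta^*\|_*\le C(|\mathbf u|+\zeta_n)$. Moreover, $h_1(\theta-\theta^*)$ is within $C\zeta_n$ in $L^2$ of

$$
Y(\mathbf x,\mathbf u)=\sum_kz_{1k}\Big\{u_{k0}+\sum_{i=1}^Nu_{ki}X_1[x_{k1},\dots,x_{ki}]\Big\}.
$$

The Newton functionals are linearly independent, so Condition 3 gives $E\min(Y^2,1)>0$ whenever $|\mathbf u|=1$. This expectation is continuous in $(\mathbf x,\mathbf u)$, including at coinciding nodes. Compactness and scaling give $E\min(Y^2,1)\ge c|\mathbf u|^2$ for $|\mathbf u|\le C$. Finally, apply $\min(Y^2,1)\le2\min(h^2,1)+2(Y-h)^2$ in (A.7). $\square$

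*Proof of Theorem 1 (1).* Lemma 2 gives $a^{-1}\|\hat\beta-\beta^*\|_*=O_p(\ell_n\delta_n+w^A)$. Since $A\ge\Lambda$ for every pattern, $R_r(w^A,w)=w$. Also, $R_r(B\delta,w)\le B^{1/(1\wedge\alpha)}R_r(\delta,w)$ for $B\ge1$. Lemma 1, applied to $\beta^*/a$ and $\hat\beta/a$, proves the claim for $\mathcal H_r$. For $\mathcal N$, apply it with $q=0$ and $r=1$ to each coordinate. $\square$

*Proof of Theorem 1 (2).* For each term of (3), we construct $\beta^+$ and $\beta^-$ whose main-effect supports differ by a constant multiple of that term, while $n\|\beta^+-\beta^-\|_*^2$ is below a prescribed constant. The Kullback–Leibler divergence between the two samples is at most $Cn\|\beta^+-\beta^-\|_*^2$. By Pinsker's inequality, their total variation distance can be made at most $1/3$. The two-point argument then gives the theorem.

*The term $w$.* Put smooth bumps on the intervals $[(j-1)/s,(j-1)/s+w/(4s)]$, $1\le j\le s$. Give them effect vectors in general position in $(0,\infty)^r\times\{0\}$. For the second function, mix the first profile with an arbitrarily small multiple of a bump with support $[0,w/(2s)]$. The supports are at distance $w/(4s)$.

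*The term of a pattern.* We may assume that $\Delta=\delta_n^{1/\Pi}w^{1-\Lambda/\Pi}$ lies in $(w,1]$. Put $D_j=w(\Delta/w)^{\pi_j}$ and $E_j=\prod_{i\le j}D_i^{l_i}$. By (2), the $D_j$ are nondecreasing, and

$$
\prod_jD_j^{\lambda_j}=\delta_n,\qquad w^{l_j-1}D_j^{L_{j-1}+1-l_j}\ge E_{j-1}\quad(j\ge1).
\tag{A.9}
$$

Let $J$ be the largest index with $D_J\le1$ and $\lambda_J>0$. Then $\prod_{j\le J}D_j^{\lambda_j}\le\delta_n$. If $J\ge1$ and $L_J>\alpha$, lower $l_J$ until $L_J=\lceil\alpha\rceil$, keeping $D_J$ fixed. This preserves $\lambda_J$, and the inequality in (A.9) for $j\le J$. Write $L=L_J$, $m=m_F$ and $p=s-F$.

Take *core nodes* $x_i=i\Delta$, $1\le i\le2p$, with vector weights

$$
b_i=(-1)^i\binom{2p-1}{i-1}\big(1,i,\dots,i^{\min(r,p)-1},0,\dots,0\big)^\top .
$$

These weights annihilate polynomials of degree less than $m=2p-\min(r,p)$. They are therefore a combination of $m$th differences: for fixed vectors $u_i$,

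$$
\sum_ib_ig(x_i)=\Delta^m\sum_iu_i\,g[x_i,\dots,x_{i+m}].
\tag{A.10}
$$

For $1\le j\le J$, let *block* $j$ consist of the nodes $(4s)^jD_j+iw/l_j$, $0\le i<l_j$. Let $\mathbf y$ list all block nodes, and put $V(t)=\prod_{y\in\mathbf y}(1-t/y)$. Since $x_i\le y/2$, we have $2^{-L^*}\le V(x_i)\le1$. Let $\mathcal If$ be the polynomial interpolating $f$ at $\mathbf y$, with $\mathcal If=0$ if $J=0$. Define a vector measure by

$$
\mu(f)=\sum_ib_i\frac{(f-\mathcal If)(x_i)}{V(x_i)}
=\Delta^m\prod_{y\in\mathbf y}(-y)\sum_iu_i\,f[\mathbf y,x_i,\dots,x_{i+m}].
\tag{A.11}
$$

The second form follows from the interpolation error formula and (A.10).

The weights of $\mu$ are bounded. At $x_i$, the weight is $b_i/V(x_i)$. At a node $y$ of block $j$, it is $-V'(y)^{-1}\sum_ib_i/(x_i-y)$. By (A.10), this sum is $O(\Delta^mD_j^{-m-1})$. The spacing of the nodes gives

$$
|V'(y)|\ge cD_j^{-1}(w/D_j)^{l_j-1}\prod_{1\le i<j}(D_j/D_i)^{l_i}.
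$$

The weight is thus at most $CE_{j-1}/(w^{l_j-1}D_j^{L_{j-1}+1-l_j})$ in norm, which is bounded by (A.9).

Next, let $[f]$ denote $\sup|f^{(L)}|$ if $L<\alpha$, and the Hölder seminorm of order $\alpha$ otherwise. We claim that

$$
|\mu(f)|\le C\delta_n[f].
\tag{A.12}
$$

- If $L<\alpha$, then (A.11) is $O(E_J[f])$, and $E_J\le\delta_n$.
- If $L>\alpha$ and $J\ge1$, then $L=\lceil\alpha\rceil$. Each divided difference in (A.11) has $L+1$ nodes with diameter of order $D_J$. One step of the divided-difference recursion and the mean value theorem bound it by $CD_J^{\alpha-L}[f]$. Also $E_JD_J^{\alpha-L}\le\delta_n$.
- If $L>\alpha$ and $J=0$, subtracting a Taylor polynomial gives $|\mu(f)|\le C\Delta^\alpha[f]$, and $\Delta^\alpha=\delta_n$.

It remains to split $\mu$ into two members of the class. For $J<j\le F$, add a block with the single node $(4s)^j$, where $\mu$ has no mass. Choose fixed $g_1,\dots,g_F\in(0,\infty)^r\times\{0\}$ so that any $r$ vectors among the $g_j$ and the $b_i$ of one parity are linearly independent. This is possible because the $b_i$ are Vandermonde vectors and each new $g_j$ need only avoid finitely many proper subspaces.

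Let $\nu$ spread mass $g_j$ evenly over block $j$. For a small $\eta_0>0$, set

$$
\nu^-=\nu-\eta_0\,\mu|_{\text{odd core nodes}},\qquad \nu^+=\nu^-+\eta_0\mu .
$$

Each measure has $p$ core atoms and $F$ blocks. We can choose $\eta_0$, depending only on $s$ and $q$, so that all weights are nonnegative, the main-effect weights are positive, and all nonzero entries are bounded away from zero. Any $r$ of the $s$ total masses are then $c$-independent, with $c$ depending only on $s$ and $q$.

Convolve both measures with a smooth density that is positive exactly on $(0,w)$. Push them forward by $t\mapsto\sigma t$, and multiply by $c'a$, with $c'$ chosen so that (a) holds. For small constants $\sigma$ and $c_0$, the resulting functions $\beta^\pm$ lie in $\mathcal H_r$. Their main-effect supports begin at $2\sigma\Delta$ and $\sigma\Delta$. By (A.12) and Sobolev embedding,

$$
\|\beta^+-\beta^-\|_*\le C\sigma^{1\wedge\alpha}a\delta_n=C\sigma^{1\wedge\alpha}n^{-1/2},
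$$

with $C$ free of $\sigma$. Taking $\sigma$ small completes the construction. For $\mathcal N$, use the pairs with $r=1$ for $\beta_0$, and leave the interactions fixed. $\square$

### III. Proof of Theorem 2

For a pattern, let $K(x)$ be the piecewise linear function with $K(0)=0$ and slope $\pi_j-1$ on $(L_{j-1},L_j)$. It is convex and nondecreasing, and $\Pi=\Lambda+K(\Lambda)$. With $K_j=K(L_j)$, recursion (2) reads

$$
\pi_j-1=\max\Big\{\pi_{j-1}-1,\ \frac{K_{j-1}+l_j-1}{L_{j-1}+1-l_j}\Big\}.
\tag{A.13}
$$

*Part (3).* The term of a pattern exceeds $w$ exactly when $\delta>w^\Lambda$. The largest value of $L_F$ is

$$
\max_{1\le p\le s}\{2p-\min(r,p)\}2^{s-p}=L_r^* .
$$

*Part (2).* We show more generally that, for $\delta\le1$,

$$
R_r(\delta,w)=\delta^{1/\min(\alpha,m_0)}\quad\text{if }w\le\min(\delta^{1/2},\delta^{1/\alpha}),
\tag{A.14}
$$

where $m_0=2s-r\ge2$. The pattern with $F=0$ attains this value.

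Each term is a weighted geometric mean of $\delta^{1/\Lambda}$ and $w$. If $\alpha<m_0$, it follows that $R_r=\max(w,\delta^{1/\alpha})$ for every $w$.

Now let $\alpha>m_0$. Put $b=m_0-2$ and $t_j=\sum_{1\le i\le j}(l_i-1)$. Since $m_F\le m_0-F$, we have $L_j\le m_0-F+j+t_j$.

We prove $bK_j\ge2t_j$ by induction. The step is immediate if $l_j=1$. If $l=l_j\ge2$, then $1\le L_{j-1}+1-l\le b+t_{j-1}$, so (A.13) gives

$$
b(K_j-K_{j-1})\ge\frac{l\{2t_{j-1}+b(l-1)\}}{b+t_{j-1}}\ge2(l-1).
$$

Thus $bK(x)\ge2(x-m_0)$ at every $L_j$, and by linear interpolation

$$
(m_0-2)K(\Lambda)\ge2(\Lambda-m_0).
\tag{A.15}
$$

For $w\le\delta^{1/2}$, the term of the pattern is at most $\delta^{\{1+K(\Lambda)/2\}/\{\Lambda+K(\Lambda)\}}$. By (A.15), this is at most $\delta^{1/m_0}$, as is $w$. This proves (A.14).

*Part (1).* If one of the three conditions fails, the preceding arguments give $\xi_r=\xi_1$. Suppose that all three hold. Then $\xi_1<\vartheta$, so we may assume $\xi_r<\vartheta$. Hence, for some pattern with $\vartheta\Lambda>1/2$,

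$$
\xi_r=\frac{1/2+\vartheta K(\Lambda)}{\Lambda+K(\Lambda)}.
\tag{A.16}
$$

In this range, the ratio decreases strictly if $\Lambda$ increases or if the value of $K$ decreases.

A pattern with $F=s-1$ begins with $(1,1)$. It has the same term as the pattern with $F=s-2$ obtained by replacing these two entries by $2$. We may therefore assume $F\le s-2$.

Keep $l_1,\dots,l_F$ and change $r$ to $1$. This gives a pattern, marked by primes, in which $l_0$ has increased by an integer $u\ge1$. Induction in (A.13) gives $\pi_j'\le\pi_j$, and so $K'(x)\le K\{(x-u)_+\}$. Since $\Lambda\le\Lambda'\le\Lambda+u$, we have $K'(\Lambda')\le K(\Lambda)$.

If $\Lambda'>\Lambda$, the ratio (A.16) decreases strictly. Otherwise $\Lambda=\alpha>m_0$, and (A.15) gives $K(\Lambda)>0$. Convexity then gives $K'(\Lambda')<K(\Lambda)$, and the ratio again decreases strictly. Hence $\xi_1<\xi_r$. $\square$

### IV. Proof of Theorem 3

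*Upper bound.* By Lemma 2, it suffices to prove Lemma 1 with $R_r^\circ$, for $\beta,\beta'\in\mathcal P_r$ and the main-effect supports. By symmetry, take $t_0\in S_0(\beta)$ in Step 1. All inner bands then belong to $\beta$. Let $i$ be their number.

Consider $r$ effect vectors of $\beta$ that are $c_0$-independent. If they include all the inner ones, then $b_0$ and the other $r-i$ are $c_0$-independent. If not, at least $r-i+1$ of them are outer, and (E) applies. In both cases there is a vector $u$ with $|u|\le1/c_1$ and $u^\top b_0=1$ that is orthogonal to at least $r-i$ outer effect vectors.

By proportionality, $u^\top\beta$ vanishes identically on those bands. Discard them, which leaves at most $s-r$ outer bands of $\beta$. Group the remaining outer bands of both functions as in Step 1. Then $F\le s-r$, and the pure groups contain at most $2(s-F)-r=m_F$ bands. On each of these bands, $u^\top\mu$ has one sign.

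Give the mixed groups the roots and multiplicities of Step 3, and normalize $f(t_0)=1$. Move outward from $t_0$ on each side. Add a simple root at the near endpoint of a pure band whenever this is needed to make $f\,u^\top\mu\ge0$ on that band.

At most $m_F$ roots are added, all at distance at least $\Delta$ from $t_0$. Thus (A.3), (A.4) and the first bound in (A.5) remain valid. The pure bands contribute nonnegatively, so (A.1) and (A.4) give

$$
\int f\chi\,u^\top\mu\ge1-M\kappa/c_1=3/4 .
$$

Hence $\delta\ge cE$, and the proof ends as before.

*Lower bound.* The pair used for the term $w$ lies in $\mathcal P_r$. For a pattern with $F\le s-r$, we have $p\ge r$ and $m=2p-r$. Let $\mathbf v_0,\dots,\mathbf v_q$ be the coordinate vectors. Repeat the construction of Appendix II with $m+1$ core nodes and

$$
b_i=(-1)^i\binom m{i-1}\mathbf v_0,\qquad g_j=\mathbf v_0 .
$$

Relations (A.10)–(A.12) and the bound on the weights are unchanged.

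Split only the first $2(p-r+1)$ core nodes by parity. At the remaining $r-1$ core nodes, give $\nu$ the masses $\mathbf v_0+\mathbf v_k$, $1\le k\le r-1$. Both functions then have $s$ bands, and $r$ of their effect vectors are uniformly independent. Each band either comes from a single atom or carries only a positive main effect. Both functions therefore lie in $\mathcal P_r$.

Finally, for $r\ge2$, the quantity $(2p-r)2^{s-p}$ is maximized over $p\ge r$ at $p=r$, where it equals $r2^{s-r}$. For $r=s$, only the pattern with $F=0$ remains. $\square$

### V. The discretized estimator

Let $\bar\theta$ replace each $\beta_k^*$ by its cell averages. Extend the true bands to the grid, and merge those that overlap. The new bands have length at most $\bar w=\min\{1,s(w+2/M_n)\}$. A union of consecutive new bands has the same integrals as a union of consecutive true bands of no greater diameter. Hence $\bar\theta$ is feasible.

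Since $\|\bar\theta-\theta^*\|_*\le CM_n^{-(1\wedge\alpha)}\le C/n$, we have $Q_n(\bar\theta)\le Q_n(\theta^*)+B/n$ with probability at least $1-C/B$. Lemmas 1 and 2 therefore apply with width $\bar w$.

Put $\delta=\ell_n\delta_n$. We may assume $\delta\le1$, since the bound is trivial otherwise. By (3),

$$
R_r(\delta,\bar w)\le C\max\{R_r(\delta,w),R_r(\delta,1/M_n)\}.
$$

By (A.14), the second entry equals the term of the pattern with $F=0$, so it is at most the first. $\square$
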